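# The exact rate of the matrix-variate normal approximation to the Wishart distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouimet bounded the total variation distance between the $\mathrm{Wishart}_d(\nu,S)$ law and the symmetric matrix-variate normal law with the same mean and covariances by $Cd^{3/2}/\sqrt\nu$. He deduced the same bound for the Kolmogorov and discrepancy metrics. We determine how far these two bounds can be improved when the first metric is defined by the Loewner order and the second by balls of the spectral norm. For every $\nu\ge d$ and every positive definite $S$, both distances have exact order $\min\{1,d^{7/6}/\sqrt\nu\}$, so they tend to zero if and only if $\nu/d^{7/3}\to\infty$. In the discrepancy metric, no centrally symmetric law, and hence no other normal law, achieves a better order. More generally, we find the exact order for the events that prescribe the sign of the $k$th eigenvalue of $X-A$, uniformly over the symmetric matrix $A$. As $k$ moves from the edge to the middle of the spectrum, the threshold for $\nu$ rises from $d^{7/3}$ to $d^3/\log d$.

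**Keywords:** anti-concentration, discrepancy metric, Gaussian orthogonal ensemble, Loewner order, lower bound, normal approximation, Wishart distribution

**2020 MSC:** Primary 62E20; Secondary 60B20, 62H10

## 1. Introduction

Fix $d\in\mathbb N$. Let $\mathcal S^d$ be the space of real symmetric $d\times d$ matrices with the inner product $\mathrm{tr}(XY)$, and let $\mathcal S^d_{++}$ be the positive definite cone. In the Loewner order, $X\preceq A$ means that $A-X$ is positive semidefinite.

Let $G=G_d$ be the standard normal vector of $\mathcal S^d$. This is a matrix from the Gaussian orthogonal ensemble (GOE), with variance $1$ on the diagonal and $1/2$ off it. For real $\nu\ge d$ and $S\in\mathcal S^d_{++}$, we compare two laws:

- $\mathbb P_{\nu,S}$ is the Wishart law, with density proportional to $|X|^{(\nu-d-1)/2}\exp\{-\mathrm{tr}(S^{-1}X)/2\}$ on $\mathcal S^d_{++}$.
- $\mathbb Q_{\nu,S}$ is the law of $\nu S+\sqrt{2\nu}\,S^{1/2}GS^{1/2}$. It is the symmetric matrix-variate normal (SMN) law with the same mean and covariances.

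From a local expansion of the density ratio, Ouimet [20, Theorem 6] obtained the bound $Cd^{3/2}/\sqrt\nu$, as $\nu\to\infty$, for the total variation distance. He then transferred it to several weaker metrics, including the Kolmogorov and discrepancy metrics.

In total variation, the condition $\nu\gg d^3$ is known to be necessary and sufficient; see Jiang and Li [14], Bubeck et al. [4] and Rácz and Richey [21]. Meyer [17] gave a non-asymptotic upper bound, and Gaunt and Ouimet [8] treated the Wasserstein distance.

The Kolmogorov and discrepancy metrics depend on an order and on a norm, which [20] leaves unspecified. For the entrywise order and norm, the problem falls under central limit theorems for rectangles, where the dimension enters logarithmically; see, e.g., [5]. We use the Loewner order and the spectral norm. These define the usual matrix-variate distribution function $A\mapsto\mathbb P(X\preceq A)$, and they govern sample eigenvalues and spectral confidence regions. Approximations for the spectral norm of a sample covariance error were studied in [12, 15]. Those papers allow non-Gaussian data, but need a much smaller dimension or decaying population eigenvalues. To our knowledge, the total variation bound was the best one available uniformly in $A$ and $S$.

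Our goal (Theorem 1) is to find the exact order, which turns out to be $d^{7/6}/\sqrt\nu$. This exponent is suggested by the case of scalar $A$ and $S=I_d$. After standardization, the upper edges of the two spectra differ by about $d/\sqrt{2\nu}$, while the largest eigenvalue fluctuates on the scale $d^{-1/6}$; see El Karoui [6]. We show that no other choice of $A$ is worse, and that no other Gaussian law removes the obstruction. We also find the answer for every other eigenvalue.

**Remark 1 (Notation).** The letters $c,C$ denote positive universal constants that may change from line to line. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_d$, and $[d]=\{1,\dots,d\}$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|J|$ for the length of an interval. Scalar functions act on matrices through their eigenvalues. The symbols $\mathrm{TV}$ and $\mathrm{Kol}$ denote the total variation distance and the univariate Kolmogorov distance. The law of $X$ is *centrally symmetric* if $X-B$ and $B-X$ have the same law for some $B\in\mathcal S^d$.

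## 2. Main result

For $k\in[d]$ and two laws $P,Q$ on $\mathcal S^d$, define
$$
\mathrm{dist}_k(P,Q)=\sup_{A\in\mathcal S^d}\big|P\{X:\lambda_k(X-A)\le0\}-Q\{X:\lambda_k(X-A)\le 0\}\big|.
$$
In particular, $\mathrm{dist}_d(P,Q)=\sup_A|P(X\preceq A)-Q(X\preceq A)|$ is the Kolmogorov metric of the Loewner order. With $k_*=\min\{k,d+1-k\}$, put
$$
\rho_{d,k}=\frac{d^{1/6}k_*^{1/3}}{\sqrt{\log(1+k_*)}},\qquad
\mathcal R_{d,k}(\nu)=\min\Big\{1,\frac{d\,\rho_{d,k}}{\sqrt\nu}\Big\}.
$$
Note that $\rho_{d,k}\ge c$.

**Theorem 1.** *Let $d\in\mathbb N$, $k\in[d]$, $\nu\ge d$ and $S\in\mathcal S^d_{++}$.*

*(a) We have*
$$
c\,\mathcal R_{d,k}(\nu)\le \mathrm{dist}_k(\mathbb P_{\nu,S},\mathbb Q_{\nu,S})\le C\,\mathcal R_{d,k}(\nu).
$$

*(b) Every centrally symmetric law $Q$ on $\mathcal S^d$ satisfies*
$$
\mathrm{dist}_k(\mathbb P_{\nu,S},Q)+\mathrm{dist}_{d+1-k}(\mathbb P_{\nu,S},Q)\ge c\,\mathcal R_{d,k}(\nu).
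$$

Thus the distance in (a) tends to zero if and only if
$$
\nu\gg \frac{d^{7/3}k_*^{2/3}}{\log(1+k_*)}.
$$
For the distribution function, this reads $\nu\gg d^{7/3}$. For $k=\lceil d/2\rceil$ it reads $\nu\gg d^3/\log(1+d)$, which is within a logarithm of the total variation threshold. In (b), the law $Q$ may depend on $d$, $k$, $\nu$ and $S$.

The upper bound rests on an anti-concentration inequality that makes no assumption on $A$.

**Theorem 2.** *For all $d\in\mathbb N$, $k\in[d]$ and $A\in\mathcal S^d$, the density of $\lambda_k(G+A)$ is at most $C\rho_{d,k}$. More generally, for every bounded interval $J$ and every bounded Lipschitz function $w\ge0$ on $\mathcal S^d$,*
$$
\mathbb E\big[w(G)\mathbf 1\{\lambda_k(G+A)\in J\}\big]\le C\rho_{d,k}\,|J|\,\big(\mathbb E[w(G)^2+\|\nabla w(G)\|_F^2]\big)^{1/2}. \tag{1}
$$

By Lemma 3 below, the order $\rho_{d,k}$ is attained at $A=0$. For comparison, the Wegner estimate of Aizenman et al. [1] gives the density bound $C\sqrt d$ for every $k$. The proof of Theorem 2 combines Gaussian integration by parts with a monotonicity property of eigenvalue gaps due to Mangoubi and Vishnoi [16].

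We do not identify the optimal constants in either theorem.

## 3. Applications

### 3.1. The discrepancy metric

Let $\mathrm{disc}(P,Q)$ be the supremum of $|P(E)-Q(E)|$ over all closed balls $E$ of the spectral norm, with arbitrary centre and radius.

**Corollary 1.** *For all $d\in\mathbb N$, $\nu\ge d$ and $S\in\mathcal S^d_{++}$,*
$$
c\min\Big\{1,\frac{d^{7/6}}{\sqrt\nu}\Big\}\le\inf_Q\mathrm{disc}(\mathbb P_{\nu,S},Q)\le\mathrm{disc}(\mathbb P_{\nu,S},\mathbb Q_{\nu,S})\le C\min\Big\{1,\frac{d^{7/6}}{\sqrt\nu}\Big\},
$$
*where the infimum runs over centrally symmetric laws. The same holds if balls are replaced by order intervals $\{X:A\preceq X\preceq B\}$.*

### 3.2. Sample eigenvalues and the spectral norm error

For integer $\nu$, the matrix $W/\nu$ below is the sample covariance matrix of $\nu$ independent $\mathcal N_d(0,S)$ observations. No condition is imposed on the spectrum of $S$.

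**Corollary 2.** *Let $\nu\ge d$, $S\in\mathcal S^d_{++}$, $W\sim\mathbb P_{\nu,S}$ and $N\sim\mathbb Q_{\nu,S}$. For all $k\in[d]$,*
$$
\mathrm{Kol}\big(\lambda_k(W),\lambda_k(N)\big)\le C\,\mathcal R_{d,k}(\nu),\qquad
\mathrm{Kol}\big(\|W-\nu S\|,\|N-\nu S\|\big)\le \frac{Cd^{7/6}}{\sqrt\nu}.
$$
*There are universal constants $d_0,K$ such that the first bound is attained, up to a universal factor, when $S=I_d$, $d\ge d_0$, $k_*\le d/20$ and $\nu\ge Kd^2$.*

We do not claim that the second bound is sharp, since it involves only balls centred at the mean.

## 4. Proofs

The affine map $X\mapsto(2\nu)^{-1/2}S^{-1/2}(X-\nu S)S^{-1/2}$ preserves central symmetry and the class of order intervals. By Sylvester's law of inertia, it also permutes the sets that define $\mathrm{dist}_k$. We may therefore replace $\mathbb Q_{\nu,S}$ by the law of $G_d$, and $\mathbb P_{\nu,S}$ by the law of
$$
\Delta_d=(W-\nu I_d)/\sqrt{2\nu},\qquad W\sim\mathbb P_{\nu,I_d}.
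$$

Put $\varepsilon=\sqrt{2/(9\nu)}$ and $\tilde x=x-\varepsilon(d+1)/2$, and define
$$
T_d(x)=\frac{(1+\varepsilon\tilde x)^3-1}{3\varepsilon},\qquad
h_d(x)=T_d(x)-x=\varepsilon\Big(\tilde x^2-\frac{d+1}2\Big)+\frac{\varepsilon^2\tilde x^3}{3}. \tag{2}
$$
The function $T_d$ is strictly increasing on $\mathbb R$. Lemma 1 shows that
$$
\mathrm{TV}\big(\Delta_d,T_d(G_d)\big)\le Cd^2/\nu. \tag{3}
$$

### Proof of the upper bound in Theorem 1

Since $\varepsilon\sqrt d\le1$, formula (2) gives
$$
\|h_d(G)\|\le C\varepsilon d\,(1+\|G\|/\sqrt d)^3 .
$$
By Weyl's inequality, the events $\{\lambda_k(T_d(G)-A)\le0\}$ and $\{\lambda_k(G-A)\le0\}$ can differ only when $|\lambda_k(G-A)|\le\|h_d(G)\|$.

For $j\in\mathbb N$, let $w_j(X)=\min\{1,(\|X\|/\sqrt d-j+2)_+\}$. This function equals $1$ when $\|X\|\ge(j-1)\sqrt d$. Both $w_j$ and $\|\nabla w_j\|_F$ are at most $1$, and both vanish when $\|X\|<(j-2)\sqrt d$. Gaussian concentration and $\mathbb E\|G\|\le C\sqrt d$ give
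$$
\mathbb P\big(\|G\|\ge(j-2)\sqrt d\big)\le Ce^{-cj^2}.
$$
Splitting according to $j-1\le\|G\|/\sqrt d<j$ and applying (1) with $w=w_j$, we obtain
$$
\mathbb P\big(|\lambda_k(G-A)|\le\|h_d(G)\|\big)\le C\rho_{d,k}\,\varepsilon d\sum_{j\ge1}(1+j)^3e^{-cj^2}\le \frac{Cd\rho_{d,k}}{\sqrt\nu}. \tag{4}
$$
By (3) and (4), the distance is at most $C(d\rho_{d,k}/\sqrt\nu+d^2/\nu)$. If $d\rho_{d,k}\le\sqrt\nu$, the first term dominates the second up to a constant. Otherwise the trivial bound $1$ suffices. ∎

### Proof of the lower bounds in Theorem 1

We assume $k\le(d+1)/2$ and treat the indices $k$ and $d+1-k$ together. Let $X$ have the law being compared with that of $\Delta_d$. Write $D_-$ for the distance $\mathrm{dist}_k$ between these two laws, and $D_+$ for $\mathrm{dist}_{d+1-k}$.

**Step 1: reduction to a principal submatrix.** Let $1\le l\le n$ satisfy
$$
l\le k,\qquad n-l\le d-k, \tag{5}
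$$
and let $X^{[n]}$ be the leading $n\times n$ block of $X$. For $A_M=\mathrm{diag}(0_{n\times n},MI_{k-l},-MI_{d-n-k+l})$, we have
$$
\lambda_k(X-A_M)\to\lambda_l(X^{[n]})\qquad\text{as }M\to\infty.
$$
All the matrices $A_M+tI_d$ are allowed in $\mathrm{dist}_k$, and $\mathrm{Kol}$ is lower semicontinuous under weak convergence. Also, $\Delta_d^{[n]}$ has the law of $\Delta_n$. Hence, with
$$
\xi_-=\lambda_l(\Delta_n),\qquad \xi_+=-\lambda_{n+1-l}(\Delta_n),\qquad\zeta=\lambda_l(G_n),
$$
we get $\mathrm{Kol}(\xi_-,\lambda_l(X^{[n]}))\le D_-$. In the same way, $\mathrm{Kol}(\xi_+,-\lambda_{n+1-l}(X^{[n]}))\le D_+$. In part (a), where $X=G_d$, this gives
$$
D_\pm\ge\mathrm{Kol}(\xi_\pm,\zeta). \tag{6}
$$

In part (b), let $B$ be the centre of symmetry, with ordered orthonormal eigenvectors $e_i$, and put $\mu=\lambda_{\lceil d/2\rceil}(B)$. For each $i\le\lceil d/2\rceil$, the span of $e_i$ and $e_{d+1-i}$ contains a unit vector $f_i$ with $f_i^\top Bf_i=\mu$. These vectors are orthonormal, and $f_i^\top Bf_j=0$ for $i\ne j$.

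The law of $\Delta_d$ is orthogonally invariant. We may thus assume that $B^{[n]}=\mu I_n$ for all $n\le\lceil d/2\rceil$. For such $n$, the variables $\lambda_l(X^{[n]})-\mu$ and $\mu-\lambda_{n+1-l}(X^{[n]})$ have the same law. Therefore
$$
D_-+D_+\ge\mathrm{Kol}(\xi_--\mu,\ \xi_++\mu). \tag{7}
$$

**Step 2: a shift is detectable.** Let $K$ be a large universal constant, and suppose that $\nu\ge Kn^2$. With $d_0\ge20$ as in Lemma 3, consider the following choices of $n$, $l$ and an interval $J$:

- (I) $n\ge d_0$, $l\le n/20$, and $J\subset[-2\sqrt n,-\sqrt n]$ is the interval of Lemma 3.
- (II) $n=l=1$ and $J=(0,1/2]$.
- (III) $n=l=1$ and $J=(2,5/2]$.

In each case, $\mathbb P(\zeta\in J)\ge c$ and $|J|\le C/\rho_{n,l}$.

For $|x|\le3\sqrt n$, formula (2) gives $h_n(x)=\varepsilon\{x^2-(n+1)/2+O(n/\sqrt K)\}$. If $K$ is large, then $T_n'\le2$ on this range. Moreover, whenever $x$ or $-x$ lies in the closure $\bar J$,
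$$
\text{(I)}\ \ \frac{\varepsilon n}4\le h_n(x)\le4\varepsilon n,\qquad
\text{(II)}\ \ h_1(x)\le-\frac\varepsilon2,\qquad
\text{(III)}\ \ h_1(x)\ge2\varepsilon. \tag{8}
$$

Put $s=\varepsilon n/16$. Suppose that $U_1,U_2$ are strictly increasing on $\mathbb R$, are $2$-Lipschitz on $[-3\sqrt n,3\sqrt n]$, and satisfy $U_1-U_2\ge2s$ on $\bar J$. For $x\in\bar J$, we then have $U_2(x+s)\le U_1(x)$, so
$$
\mathbb P\big(U_2(\zeta)\le U_1(x)\big)-\mathbb P\big(U_1(\zeta)\le U_1(x)\big)\ge\mathbb P(x<\zeta\le x+s).
$$
Covering $J$ by $\lceil|J|/s\rceil$ such intervals gives
$$
\mathrm{Kol}\big(U_1(\zeta),U_2(\zeta)\big)\ge c\,\mathcal R_{n,l}(\nu), \tag{9}
$$
where $c$ does not depend on $K$.

By (3), the variables $\xi_-$ and $\xi_+$ are within $Cn^2/\nu$ in total variation of $T_n(\zeta)$ and $-T_n(-\zeta)$, respectively. This error is at most $CK^{-1/2}\mathcal R_{n,l}(\nu)$. We now fix $K$ so large that the error is at most a quarter of the right-hand side of (9).

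Compare each of the maps $T_n(x)$ and $-T_n(-x)$ with the identity. By (8) and (9), in all three cases,
$$
\mathrm{Kol}(\xi_\pm,\zeta)\ge c\,\mathcal R_{n,l}(\nu). \tag{10}
$$
Next compare $T_n(x)-\mu$ with $\mu-T_n(-x)$. This gives
$$
\mathrm{Kol}(\xi_--\mu,\xi_++\mu)\ge c\,\mathcal R_{n,l}(\nu)
\quad\text{if }\ |h_n(x)+h_n(-x)-2\mu|\ge\frac{\varepsilon n}8\ \text{ on }\bar J. \tag{11}
$$

**Step 3: choice of the submatrix.** Let
$$
n_1=\big\lfloor\min\{d/2,\sqrt{\nu/K}\}\big\rfloor,\qquad n_2=\lfloor n_1/32\rfloor,\qquad l_i=\min\{k,\lfloor n_i/20\rfloor\}.
$$

Suppose first that $n_2\ge d_0$. Both pairs $(n_i,l_i)$ satisfy (5) and fall under case (I). They also satisfy $\mathcal R_{n_i,l_i}(\nu)\ge c\,\mathcal R_{d,k}(\nu)$. Indeed, either $n_i$ and $l_i$ are comparable to $d$ and $k$, or $n_i\ge c\sqrt\nu$. Part (a) now follows from (6) and (10).

For part (b), we check the condition in (11) using (8). If $\mu\le3\varepsilon n_1/16$, it holds for $n=n_1$. Otherwise $\mu>6\varepsilon n_2$, and it holds for $n=n_2$. In both cases, (7) gives the claim.

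Suppose next that $n_2<d_0$. Since $d\le\nu$, this forces $d\le C$, so $\mathcal R_{d,k}(\nu)\le C/\sqrt\nu$. Take $n=l=1$.

If $\nu\ge K$, part (a) follows from (6) and (10). Part (b) follows from (7) and (11), using case (II) when $\mu\ge0$ and case (III) when $\mu<0$.

If $1\le\nu<K$, then $\Delta_1\ge-\sqrt{\nu/2}$, so the right-hand side of (6) is at least $\mathbb P(G_1<-\sqrt{K/2})$. The right-hand side of (7) equals $\mathrm{Kol}(\Delta_1-\mu,\mu-\Delta_1)$. This is a positive continuous function of $(\nu,\mu)\in[1,K]\times\mathbb R$, and it tends to $1$ uniformly in $\nu$ as $|\mu|\to\infty$. It is therefore bounded below by a positive constant. ∎

### Proof of Theorem 2

Changing the signs of $G$ and $A$ if necessary, we may assume that $k=k_*$. Put
$$
\sigma=d^{1/6}k^{1/3},\qquad a=\sqrt k/\sigma,\qquad b=2k/\sigma,\qquad L=\log(b/a)\ge\tfrac12\log(1+k). \tag{12}
$$
We use a logarithmic cutoff, as in Mermin–Wagner arguments, centred at the $k$th eigenvalue:
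$$
\theta(r)=\frac1L\int_a^b\frac{\mathrm ds}{s+r},\qquad
V(Y)=\sum_{i=1}^d\theta(r_i)\,e_ie_i^\top,\qquad r_i=|\lambda_i(Y)-\lambda_k(Y)|.
$$
Here the $e_i$ are orthonormal eigenvectors of $Y$.

The field $V$ is obtained by applying the Lipschitz function $\theta(|\cdot|)$ to $Y-\lambda_k(Y)I_d$. It is therefore bounded and Lipschitz in the Frobenius norm. Almost every $Y$ has a simple spectrum. At such a point, $\nabla\lambda_k=e_ke_k^\top$, so
$$
\mathrm{tr}(V\,\nabla\lambda_k)=\theta(0)=1. \tag{13}
$$

In the eigenbasis of $Y$, the derivative of $V$ in a direction $H$ has the entries
$$
\frac{\theta(r_i)-\theta(r_j)}{\lambda_i-\lambda_j}H_{ij}\quad(i\ne j),\qquad
\pm\theta'(r_i)(H_{ii}-H_{kk})\quad(i=j).
$$
Define
$$
\Theta_{ij}=\frac1L\int_a^b\frac{\mathrm ds}{(s+r_i)(s+r_j)}.
$$
Then $|\theta'(r_i)|=\Theta_{ii}$ and $|\theta(r_i)-\theta(r_j)|=|r_i-r_j|\,\Theta_{ij}\le|\lambda_i-\lambda_j|\,\Theta_{ij}$. The Hilbert–Schmidt norm of the derivative thus satisfies $\|DV\|_{\mathrm{HS}}^2\le2\sum_{i,j}\Theta_{ij}^2$.

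Now introduce
$$
q_Y(u)=\sum_{i=1}^d\frac1{(u+r_i)^2},\qquad
\kappa(s,s')=\sum_{i=1}^d\frac1{(s+r_i)(s'+r_i)}=\frac1{s'-s}\int_s^{s'}q_Y(u)\,\mathrm du .
$$
Expanding the squares, we obtain
$$
\|DV\|_{\mathrm{HS}}^2\le\frac2{L^2}\iint_{[a,b]^2}\kappa^2,\qquad
\|V\|_F^2=\frac1{L^2}\iint_{[a,b]^2}\kappa .
$$

From now on, evaluate everything at $Y=G+A$. Lemma 5 and Minkowski's inequality give, for $s,s'\in[a,b]$,
$$
\|\kappa(s,s')\|_{L^2}\le C\sigma\,\ell(s,s'),\qquad\ell(s,s')=\frac{\log s'-\log s}{s'-s}.
$$
By scaling, $\int_0^\infty\ell(s,s')^2\,\mathrm ds'=C/s$. Also, $\ell(s,s')\le(ss')^{-1/2}$. Since $\sigma b=2k\le2\sigma^2$, it follows that
$$
\mathbb E\|DV\|_{\mathrm{HS}}^2+\mathbb E\|V\|_F^2\le\frac{C\sigma^2}L+\frac{C\sigma b}{L^2}\le C\rho_{d,k}^2. \tag{14}
$$

Let $\delta=\mathrm{tr}(GV)-\mathrm{div}\,V$ be the Gaussian divergence of $V$. We use two standard facts [18, Section 1.3]. First, $\mathbb E\,\mathrm{tr}(V\nabla F)=\mathbb E[F\delta]$ for every bounded Lipschitz function $F$ of $G$. Second, $\mathbb E\delta^2\le\mathbb E\|V\|_F^2+\mathbb E\|DV\|_{\mathrm{HS}}^2$.

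Take $F=w(G)\psi(\lambda_k(G+A))$, where $\psi(x)=|J\cap(-\infty,x]|$. The law of $\lambda_k(G+A)$ is absolutely continuous, because $\mathrm{tr}\,G$ is independent of the traceless part of $G$. The chain rule and (13) then give
$$
\mathbb E\big[w\,\mathbf 1\{\lambda_k(G+A)\in J\}\big]=\mathbb E\big[\psi(\lambda_k(G+A))\{w\,\delta-\mathrm{tr}(V\nabla w)\}\big].
$$
Since $0\le\psi\le|J|$, the Cauchy–Schwarz inequality and (14) yield (1). Taking $w=1$ gives the density bound. ∎

### Proof of Corollary 1

Every spectral-norm ball is an order interval. The indicator of $\{A\preceq X\preceq B\}$ takes the same value at $G$ and at $T_d(G)$, unless $|\lambda_1(G-A)|$ or $|\lambda_d(G-B)|$ is at most $\|h_d(G)\|$. The upper bound thus follows from (3) and (4), as in Theorem 1.

Conversely, $\{\lambda_d(X-A)\le0\}$ is the increasing union of the balls $\{A-MI_d\preceq X\preceq A\}$. Likewise, $\{\lambda_1(X-A)>0\}$ is the increasing union of the balls $\{A+M^{-1}I_d\preceq X\preceq A+MI_d\}$. Hence $\mathrm{disc}\ge\max\{\mathrm{dist}_1,\mathrm{dist}_d\}$, and Theorem 1(b) applies. ∎

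### Proof of Corollary 2

For the first bound, take $A=tI_d$ in Theorem 1(a). For the second, apply Corollary 1 to balls centred at $\nu S$. The last assertion is (10) with $n=d$ and $l=k_*$. ∎

## Appendix A. Technical computations

The first lemma supplies (3). It is a matrix form of the Wilson–Hilferty approximation [24]. Archakov and Hansen [3] observed that the cube root removes the leading third cumulants of a Wishart matrix with identity scale. Changes of variables of this kind are also used for $\beta$-ensembles [22].

**Lemma 1.** *For all $\nu\ge d$, we have $\mathrm{TV}(\Delta_d,T_d(G))\le Cd^2/\nu$.*

*Proof.* We may assume $\nu\ge2d+2$, since otherwise $d^2/\nu\ge1/4$. Let $Y=(W/\nu)^{1/3}$, with eigenvalues $y_i$, and let
$$
Z=\frac{Y-I_d}{\varepsilon}+\frac{\varepsilon(d+1)}2I_d .
$$
Then $\Delta_d=T_d(Z)$, so it suffices to bound $\mathrm{TV}(Z,G)$.

The derivative of $Y\mapsto Y^3$ has the eigenvalues $y_i^2+y_iy_j+y_j^2$ for $i\le j$. The density of $Y$ on $\mathcal S^d_{++}$ is therefore proportional to
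$$
\prod_iy_i^{3(\nu-d-1)/2}e^{-\nu y_i^3/2}\prod_{i\le j}(y_i^2+y_iy_j+y_j^2).
$$
Let $f$ be the density of the law of $Z$ relative to that of $G$. The gradient $\nabla\log f(Z)$ commutes with $Y$. Using $3\nu/2=1/(3\varepsilon^2)$, we find that its eigenvalues are
$$
s_i=\frac{(1-y_i)^3}{3\varepsilon y_i}+\varepsilon\,\frac{3d+1}2\Big(1-\frac1{y_i}\Big)+\varepsilon\sum_{j=1}^d\Big(\frac{2y_i+y_j}{y_i^2+y_iy_j+y_j^2}-1\Big).
$$

Put $\tau=\|W/\nu-I_d\|$, so that $|y_i-1|\le|y_i^3-1|\le\tau$. The identity
$$
2y+z-(y^2+yz+z^2)=y(1-y)+(y+z)(1-z)
$$
shows that each term of the last sum is at most $2\tau/y_i$ in absolute value. Hence
$$
|s_i|\le y_i^{-1}\big\{\tau^3/(3\varepsilon)+4\varepsilon d\,\tau\big\}.
$$

For every unit vector $v$, the variable $v^\top Wv$ has the $\chi^2_\nu$ law. The usual chi-square tail bound, applied on a $1/4$-net of at most $9^d$ unit vectors, gives $\|\tau\|_{L^{18}}\le C\sqrt{d/\nu}$. Moreover,
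$$
\mathbb E\Big(\sum_iy_i^{-2}\Big)^{3/2}\le\sqrt d\;\mathbb E\,\mathrm{tr}(\nu W^{-1})=\frac{d^{3/2}\nu}{\nu-d-1}\le2d^{3/2}.
$$
Hölder's inequality with exponents $3/2$ and $3$ now yields
$$
\mathbb E\|\nabla\log f(Z)\|_F^2\le Cd\,(d^{3/2}/\nu)^2=Cd^4/\nu^2 .
$$

The function $\sqrt f$ is continuous on $\mathcal S^d$ and smooth where it is positive. By the last bound, it belongs to the Gaussian Sobolev space. The logarithmic Sobolev inequality [10] therefore gives $\mathbb E\log f(Z)\le\frac12\mathbb E\|\nabla\log f(Z)\|_F^2$. Pinsker's inequality completes the proof. ∎

For the remaining lemmas, define
$$
\mathcal N(t)=\#\{i:\lambda_i(G)\le t\},\qquad m(t)=\frac1\pi\int_{-\infty}^t\sqrt{(2d-x^2)_+}\,\mathrm dx .
$$
Let $\gamma:[0,d]\to[-\sqrt{2d},\sqrt{2d}]$ be the inverse of $m$. On the support, $m(t)$ is comparable to $d^{1/4}(t+\sqrt{2d})^{3/2}$. It follows that
$$
\gamma'(s)\ge c\,d^{-1/6}s^{-1/3}\ \ (0<s<d),\qquad
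\gamma'(s)\le C d^{-1/6}s^{-1/3}\ \ (0<s\le3d/4). \tag{15}
$$

The next estimate assembles known facts about the Gaussian unitary ensemble (GUE). The passage to the GOE follows O'Rourke [19].

**Lemma 2.** *For all $d\in\mathbb N$ and $t\in\mathbb R$, we have $\|\mathcal N(t)-m(t)\|_{L^6}\le C\sqrt{\log(2+m(t))}$.*

*Proof.* Let $\mathcal N^U$ be the counting function of the GUE of order $d$ with weight $e^{-x^2}$. We use four published results.

1. The variable $\mathcal N^U(t)$ has the law of a sum of independent Bernoulli variables [13].
2. We have $\sup_t|\mathbb E\mathcal N^U(t)-m(t)|\le C$ [9].
3. If $z=z(d)\in[0,1)$ and $d(1-z)^{3/2}\to\infty$, then $\mathrm{Var}\,\mathcal N^U(\pm z\sqrt{2d})\sim(2\pi^2)^{-1}\log\{d(1-z)^{3/2}\}$ [11, Lemma 2.3].
4. Merge the spectra of two independent GOE matrices of orders $d$ and $d+1$. The even-numbered points then have the law of this GUE spectrum [7].

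We claim that $\mathrm{Var}\,\mathcal N^U(t)\le C\log(2+m(t))$. By symmetry, it is enough to consider $t\le0$. Facts 1 and 2 give $\mathrm{Var}\,\mathcal N^U(t)\le m(t)+C$. So if the ratio of the variance to the logarithm diverged along a sequence, we would have $m(t)\to\infty$ along it. This contradicts fact 3. Rosenthal's inequality and facts 1 and 2 now prove the lemma for $\mathcal N^U$.

Let $\mathcal N'$ be the counting function of an independent GOE matrix of order $d+1$. By fact 4, $\mathcal N^U(t)$ has the law of $\lfloor(\mathcal N(t)+\mathcal N'(t))/2\rfloor$. Interlacing gives $|\mathbb E\mathcal N'(t)-\mathbb E\mathcal N(t)|\le1$, and hence $|\mathbb E\mathcal N(t)-m(t)|\le C$. Finally, by independence and Jensen's inequality, the centred $L^6$ norm of $\mathcal N(t)$ is at most that of $\mathcal N(t)+\mathcal N'(t)$. ∎

The following localization is used in the lower bounds.

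**Lemma 3.** *There is a universal $d_0$ with the following property. If $d\ge d_0$ and $k\le(d+1)/2$, then some interval $J=(\alpha,\beta]$ with $|J|\le C/\rho_{d,k}$ satisfies $\mathbb P(\lambda_k(G)\in J)\ge1/2$. If also $k\le d/20$, then $J\subset[-2\sqrt d,-\sqrt d]$.*

*Proof.* Let $j=K_1\sqrt{\log(1+k)}$, where $K_1$ is a large universal constant. Take $d_0$ so large that $k+j\le3d/4$, and set $\beta=\gamma(k+j)$. By Lemma 2,
$$
\mathbb P(\lambda_k(G)>\beta)\le\mathbb P\big(\mathcal N(\beta)<m(\beta)-j\big)\le \frac{C\log(2+k+j)}{j^2}\le\frac14 .
$$

If $k>j$, set $\alpha=\gamma(k-j)$. The same argument gives $\mathbb P(\lambda_k(G)\le\alpha)\le1/4$.

If $k\le j$, then $k\le C$. The sequence $d^{1/6}(\lambda_1(G)+\sqrt{2d})$ is tight [23]. We can therefore take $\alpha=-\sqrt{2d}-Cd^{-1/6}$ with the same probability bound.

In both cases, (15) gives $|J|\le Cd^{-1/6}jk^{-1/3}\le C/\rho_{d,k}$. The last assertion holds after increasing $d_0$, because $m(-\sqrt d)=\{1/4-1/(2\pi)\}d>0.09\,d$. ∎

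The next comparison is due to Mangoubi and Vishnoi [16]. We include a short proof.

**Lemma 4.** *Let $F(Y)$ be a bounded continuous function of the gaps $\lambda_{i+1}(Y)-\lambda_i(Y)$ that is nonincreasing in each gap. Then $\mathbb EF(G+A)\le\mathbb EF(G)$ for every $A\in\mathcal S^d$.*

*Proof.* By continuity, it suffices to show that $\mathbb EF(G+A)\le\mathbb EF(G+\eta A)$ when $A$ has a simple spectrum and $0<\eta<1$. Let $x(t)$ and $y(t)$ solve Dyson's equation
$$
\mathrm dx_i=\mathrm dB_i+\frac12\sum_{j\ne i}\frac{\mathrm dt}{x_i-x_j}
$$
with the same Brownian motions, starting from the spectra of $A$ and $\eta A$. Strong solutions exist and have no collisions. At time $1$, they have the laws of the spectra of $G+A$ and $G+\eta A$ [2, Section 4.3.1].

The difference $u=x-y$ solves
$$
\dot u_i=\sum_{j\ne i}c_{ij}(u_j-u_i),\qquad c_{ij}=\frac1{2(x_i-x_j)(y_i-y_j)}>0 .
$$
For $v_i=u_{i+1}-u_i$, this gives
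$$
\dot v_i=-b_iv_i+\sum_{j>i+1}(c_{i+1,j}-c_{ij})(u_j-u_{i+1})+\sum_{j<i}(c_{ij}-c_{i+1,j})(u_i-u_j),
$$
where $b_i$ is continuous in time. The displayed differences of coefficients are nonnegative. The displayed differences of the $u_j$ are sums of coordinates of $v$.

Thus $v$ solves a linear system whose matrix is continuous and has nonnegative off-diagonal entries. Since $v(0)\ge0$, we get $v(1)\ge0$. Every gap of $x(1)$ is therefore at least the corresponding gap of $y(1)$. ∎

The last lemma is the estimate needed in the proof of Theorem 2.

**Lemma 5.** *Let $k\le(d+1)/2$, and let $\sigma,a,b$ be as in (12). For all $A\in\mathcal S^d$ and $u\in[a,b]$,*
$$
\|q_{G+A}(u)\|_{L^2}\le C\sigma/u .
$$

*Proof.* By Lemma 4 applied to $F(Y)=q_Y(u)^2$, we may take $A=0$. Write $\lambda_i=\lambda_i(G)$ and $n(r)=\#\{i:|\lambda_i-\lambda_k|\le r\}$. Fix $r\ge a$, and put
$$
j_0=K_2(\sigma r+d^{1/4}r^{3/2})\ge\sqrt k,
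$$
where $K_2\ge1$ is a large universal constant.

Let $j\ge j_0$ be an integer. If $n(r)\ge2j$, then $\lambda_{i+j}-\lambda_i\le r$ for some $i\in\{k-j,k\}$ with $1\le i\le d-j$. For such an $i$, set $t=\gamma(i+j/3)$ and $t'=\gamma(i+2j/3)$. By (15),
$$
t'-t\ge c\,j\,d^{-1/6}(k+j)^{-1/3}>r .
$$
The last inequality uses $j\ge K_2\sigma r$ when $j\le k$, and $j\ge K_2d^{1/4}r^{3/2}$ when $j>k$.

Consequently, $\lambda_{i+j}-\lambda_i\le r$ forces $\lambda_i>t$ or $\lambda_{i+j}\le t'$. In the first case, $\mathcal N(t)<m(t)-j/3$. In the second, $\mathcal N(t')\ge m(t')+j/3$. Lemma 2 gives
$$
\mathbb P(n(r)\ge2j)\le C(k+j)^3j^{-6}.
$$
Summing over $j$ and using $k\le j_0^2$, we find
$$
\mathbb E\,n(r)^2\le Cj_0^2+C\sum_{j\ge j_0}(k^3j^{-5}+j^{-2})\le Cj_0^2 .
$$

Finally, $q_G(u)=2\int_0^\infty n(r)(u+r)^{-3}\,\mathrm dr$ and $n(r)\le n(\max\{r,u\})$. Minkowski's inequality yields
$$
\|q_G(u)\|_{L^2}\le C\big(\sigma u^{-1}+d^{1/4}u^{-1/2}\big).
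$$
Since $d^{1/4}u^{1/2}\le d^{1/4}b^{1/2}=\sqrt2\,\sigma$, the lemma follows. ∎

## Appendix B. Acronyms

| Acronym | Meaning |
|---|---|
| GOE | Gaussian orthogonal ensemble |
| GUE | Gaussian unitary ensemble |
| SMN | symmetric matrix-variate normal |
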